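\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}

\begin{document}

\title{How far kernel entropy estimation can be improved\\ for long memory linear processes with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear process with marginal density $f$, symmetric innovations of tail index $\alpha\in(0,2)$, and coefficients satisfying $0<b_1\le i^{\beta}a_i\le b_2$, where $1<\alpha\beta<2$. For power law coefficients, the kernel estimator of $\int_{\R}f^2(x)\,dx$ has error of order $n^{\frac1{\alpha\beta}-1}$. For $\alpha\ne1$, under regularity conditions on the innovations, we show that the minimax rate is
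\[
n^{\frac1{\alpha\beta}-1}e^{-\kappa\sqrt{\ln n}},\qquad
\kappa^2=\frac{2(\alpha\beta-1)}{\alpha\beta^2}\,\ln\frac{\sqrt{b_2}+\sqrt{b_1}}{\sqrt{b_2}-\sqrt{b_1}},
\]
up to powers of $\ln n$. This rate is attained without knowing the innovation law, and knowing the law does not improve it. If $\alpha=1$, or if the coefficients are monotone, the kernel estimator can be beaten by a power of $n$.
\end{abstract}

\section{Introduction}

Suppose that we observe $X_1,\dots,X_n$ from the linear process
\begin{equation}\label{X}
X_t=\sum_{i=0}^{\infty}a_i\eps_{t-i}.
\end{equation}
Here the $\eps_t$ are i.i.d.\ and symmetric with tail index $\alpha\in(0,2)$, $a_0=1$, and $a_i$ is of order $i^{-\beta}$. We work in the long memory region $1<\alpha\beta<2$. Writing $f$ for the density of $X_t$, we wish to estimate $Q=\int_{\R}f^2(x)\,dx$, or equivalently the quadratic R\'enyi entropy $-\ln Q$.

For independent data with a smooth enough density, $Q$ can be estimated at rate $n^{-1/2}$, see \cite{BR}. Gin\'e and Nickl \cite{GN} showed that this is achieved by the kernel estimator
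\[
T_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le j<i\le n}K\Big(\frac{X_i-X_j}{h_n}\Big).
\]
The same rate holds for short memory linear processes \cite{SSX,XX}. In \cite{LX}, Liu and Xu treated the region $1<\alpha\beta<2$. They reduced $T_n(h_n)$ to the partial sums of $f(X_t)$ and deduced stable limit theorems, using \cite{Su,Ho} when $\beta>1$. When $\beta\le1$, the limit of these sums is given by Theorem 1.3 of Liu, Xiong and Xu \cite{LXX}, because $\int f\,df=0$. For $a_i\sim c_0i^{-\beta}$ and, say, $h_n=n^{-1/3}$, the outcome is that $n^{1-1/(\alpha\beta)}(T_n(h_n)-Q)$ has a nondegenerate $\alpha\beta$-stable limit in the whole region. These results concern one particular estimator. Lower bounds are known for other long memory problems, such as estimating the memory parameter \cite{GRS}, and consistent nonparametric estimators are known for the kernel of a stable moving average \cite{KSS}. We know of no published lower bound for $Q$ in the present model, and of no estimator with a better rate than $T_n(h_n)$.

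The slow rate of $T_n(h_n)$ is caused by a few very large innovations, and these can be located in the sample. In this paper we ask how much can be gained by removing their effect. We show that for $\alpha\ne1$ the best possible gain is a factor $e^{\kappa\sqrt{\ln n}}$, up to logarithms, and we find $\kappa$. Thus the exponent of the kernel estimator is the minimax one, but its rate is off by more than any power of $\ln n$.

The method of polynomial approximation and moment matching that we use is due to Lepski, Nemirovski and Spokoiny \cite{LNS}; see \cite{CL,CC} for additive functionals in the Gaussian sequence model. That a large innovation leaves a copy of the coefficients in the data goes back at least to Davis and Resnick \cite{DR}. Our covariance bounds use the projection method as in \cite{SSX,LX,LXX}. The main work here is to compare the dependent model \eqref{X} with a sequence model, in both directions, accurately enough to keep the constant $\kappa$.

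Throughout, we put
\[
p=\alpha\beta\in(1,2),\qquad \gamma=1-1/p,\qquad L=\ln n.
\]
Note that $\beta>1/2$ and $0<\gamma<\min(1/2,p-1)$. The letters $c$ and $C$ stand for positive constants that depend only on the fixed parameters of the model and can differ between occurrences, and $n$ is always large. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ uniformly over the model. We write $\iota=\sqrt{-1}$, and $\phi$ and $\phi_\eps$ for the (real) characteristic functions of $X_t$ and $\eps_t$. Intervals of indices consist of integers, and $a_i=0$ for $i<0$.

Section 2 states the results, Section 3 constructs the estimator, and Section 4 contains the proofs.

\section{Main Results}

Fix $0<b_1<b_2$, $C_0>1$ and $\eta\in(0,2-\alpha)$. The coefficients range over
\[
\mathcal A=\{a:\ a_0=1,\ b_1\le i^{\beta}a_i\le b_2\text{ for all }i\ge1\}.
\]
We use the following assumptions on the innovations.
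\begin{enumerate}
\item[({\bf A1})] $|\phi_\eps(\lambda)|\le C_0(1+|\lambda|)^{-\eta}$ for all $\lambda\in\R$.
\item[({\bf A2})] $\eps_1$ has an even density $g$, and there is $c_g\in[1/C_0,C_0]$ such that $|x^{1+\alpha}g(x)-c_g|\le C_0x^{-\eta}$ for $x\ge1$.
\item[({\bf A3})] $\eps_1$ has the law of $\sqrt A\,G$, where $G$ is standard normal, $A>0$ is independent of $G$, and $\P(A\le x)\le C_0\exp(-x^{-\eta})$ for $x>0$.
\end{enumerate}
Let $\mathcal G$ be the set of densities satisfying ({\bf A1}) and ({\bf A2}). Assumption ({\bf A3}) enters only in the lower bound. For suitable $C_0$ and $\eta$, all three assumptions hold for Student's law with $\alpha$ degrees of freedom and for the symmetric $\alpha$-stable law $\phi_\eps(\lambda)=e^{-|\lambda|^\alpha}$. In the stable case $\E e^{-zA/2}=e^{-z^{\alpha/2}}$, so ({\bf A3}) follows from Markov's inequality with $z=1/x$.

Define
\[
\rho=\frac{\sqrt{b_2}+\sqrt{b_1}}{\sqrt{b_2}-\sqrt{b_1}},\qquad
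\kappa=\sqrt{\frac{2(p-1)\ln\rho}{p\beta}},\qquad
r_n=n^{-\gamma}e^{-\kappa\sqrt{\ln n}}.
\]

\begin{theorem}\label{upper}
There are a constant $C$ and estimators $\widehat Q_n$, not depending on $a$ or $g$, such that
\[
\lim_{n\to\infty}\ \sup_{a\in\mathcal A,\ g\in\mathcal G}\P\big(|\widehat Q_n-Q|>r_n(\ln n)^{C}\big)=0 .
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $\alpha\ne1$, and fix a density $g$ satisfying {\rm({\bf A1})--({\bf A3})}. There is a constant $C$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde Q_n}\ \sup_{a\in\mathcal A}\P\big(|\widetilde Q_n-Q|>r_n(\ln n)^{-C}\big)\ge\frac12 ,
\]
where the infimum is over all estimators, which may depend on $g$. This remains true if the supremum is restricted to sequences with $a_i=\frac{b_1+b_2}{2}\,i^{-\beta}$ for all $i>n$.
\end{theorem}

\begin{theorem}\label{fast}
Let $\mathcal A'=\mathcal A$ if $\alpha=1$, and $\mathcal A'=\{a\in\mathcal A:a_1\ge a_2\ge\cdots\}$ if $\alpha\ne1$. There are $c>0$ and estimators $\widehat Q'_n$, not depending on $a$ or $g$, such that
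\[
\lim_{n\to\infty}\ \sup_{a\in\mathcal A',\ g\in\mathcal G}\P\big(|\widehat Q'_n-Q|>n^{-\gamma-c}\big)=0 .
\]
\end{theorem}

\begin{remark}
The sequences in the last sentence of Theorem \ref{lower} satisfy the hypothesis $a_i\sim c_0i^{-\beta}$ of \cite{LX}. For $\alpha\ne1$, no power of $n$ can be gained uniformly even if the innovation law is given and every coefficient is known to within one percent. Since $Q$ is bounded away from $0$ and $\infty$, all three theorems carry over to $-\ln Q$. Our estimators use $\alpha$, $\beta$ and the constants defining $\mathcal A$ and $\mathcal G$. We do not address adaptation or finite sample performance, and we do not determine the best $c$ in Theorem \ref{fast}.
\end{remark}

\begin{remark}
Here is an informal explanation of $\kappa$. The hard part of $Q$ is the sum of $a_i^\alpha$ over long lags. The lags of order $m=n^{1/p}e^{x}$ contribute $n^{-\gamma}e^{-(p-1)x}$. After an innovation of size $n^{1/\alpha}$, each of these coefficients is seen with signal-to-noise ratio $e^{-\beta x}$. Their $k$-th empirical moment can therefore be estimated only if $me^{-2\beta xk}\gg1$, that is, up to $k\approx L/(2p\beta x)$. Polynomials of degree $k$ approximate $u^\alpha$ on $[b_1,b_2]$ to within about $\rho^{-k}$, unless $\alpha=1$. Finally,
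\[
\min_{x>0}\Big((p-1)x+\frac{L\ln\rho}{2p\beta x}\Big)=\kappa\sqrt L .
\]
\end{remark}

\section{The Estimator}

We delete the observations that follow large innovations, and then estimate the bias caused by the deletion. Put
\begin{gather*}
\delta=\frac{\min(\gamma,\eta)}{12},\quad U=n^{\frac{1-\delta}{\alpha}},\quad w=\lceil n^{\frac1p+\delta}\rceil,\quad
z_0=n^{\frac{2}{3\alpha}},\quad z_1=n^{\frac{3}{4\alpha}},\\
B=(n/L^3)^{\frac1\alpha},\quad d=\lfloor L\rfloor,\quad N=\lfloor n/(3d)\rfloor .
\end{gather*}
If any quantity below is undefined, the final estimator is set to $0$.

\medskip\noindent{\bf Deletion.} Let
\[
\mathcal T=\{2\le t\le n:|X_{t-1}|\le z_0\},\qquad \mathcal S=\{t\in\mathcal T:|X_t|>U\},
\]
and $D=\{w<t\le n:(t-w,t]\cap\mathcal S=\emptyset\}$. Set
\[
\widehat\phi^{\flat}(\lambda)=\frac1{|D|}\sum_{t\in D}\cos\lambda X_t,\qquad
\widehat c=\frac{\alpha U^\alpha|\mathcal S|}{2n},\qquad
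\phi_n(\lambda)=\frac1n\sum_{t=1}^n\cos\lambda X_t .
\]

\noindent{\bf Short lags.} For $1\le q\le d$, let $I_q=((3q-2)N,(3q-1)N]$. Let $\tau_q$ be the first $t\in I_q\cap\mathcal T$ with $2B\le X_t\le5B$, and let $\overline S_q$ be a point of $z_1\Z$ nearest to $X_{\tau_q}$. Put $\widehat a_0=1$. For $1\le i\le N$, let $\widehat a_i$ be the point of $[b_1i^{-\beta},b_2i^{-\beta}]$ nearest to $X_{\tau_1+i}/X_{\tau_1}$.

\medskip\noindent{\bf Bias correction.} Let
\[
H(u)=2\int_U^\infty\frac{1-\cos ux}{x^{1+\alpha}}\,dx,\qquad \omega_\alpha=2\int_0^\infty\frac{1-\cos x}{x^{1+\alpha}}\,dx .
\]
Given an integer $m_*$ and an estimator $\widehat\Theta$ of $\Theta=\sum_{i>m_*}a_i^\alpha$, define
\begin{equation}\label{Qhat}
\begin{split}
\widehat\phi(\lambda)&=\widehat\phi^\flat(\lambda)\Big[1-\widehat c\,\Big(\sum_{i=0}^{m_*}H(\widehat a_i\lambda)+\omega_\alpha|\lambda|^\alpha\widehat\Theta\Big)\Big],\\
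\widehat Q_n&=\frac1{2\pi}\int_{|\lambda|\le L^{2\beta}}\big(\widehat\phi(\lambda)^2\wedge1\big)\,d\lambda .
\end{split}
\end{equation}

\noindent{\bf Long lags.} For an integer $m$, a number $s>0$ and $i\in(m,2m]$, put
\begin{equation}\label{Y}
\lambda_q=\frac{sm^\beta}{\overline S_q},\qquad
Y_{i,q}=\frac{\sin(\lambda_qX_{\tau_q+i})}{s\,\phi_n(\lambda_q)},\qquad
y_i=\frac{\sin(sm^\beta a_i)}{s}.
\end{equation}
The product $Y_{i,1}\cdots Y_{i,l}$ will estimate $y_i^l$. For small $s$ we have $a_i^\alpha=m^{-p}h(y_i)$, where $h(y)=(s^{-1}\arcsin sy)^\alpha$.

For Theorem \ref{upper}, with a constant $C_1$ chosen in the proof, let
\[
m_*=\Big\lfloor n^{\frac1p}e^{-\frac{2\kappa}{2-p}\sqrt L}\Big\rfloor,\qquad
\Lambda=\kappa\sqrt L-C_1\ln L,\qquad x_m=\ln(mB^{-1/\beta}).
\]
Let $\mathcal M$ be the set of $m=2^jm_*$, $j\ge0$, with $(p-1)x_m\le\Lambda$. For $m\in\mathcal M$, take
\[
s=s_m=L^{-1}(1\wedge e^{-\beta x_m}),\qquad k=k_m=\Big\lfloor\frac{\Lambda-(p-1)x_m}{\ln\rho}\Big\rfloor .
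\]
Let $P_i(y)=\sum_{l=0}^kc_{i,l}y^l$ be the Chebyshev series of $h$, truncated at degree $k$, on the interval that $y_i$ covers as $i^\beta a_i$ runs through $[b_1,b_2]$. We set
\begin{equation}\label{Theta}
\widehat\Theta=\sum_{m\in\mathcal M}m^{-p}\sum_{m<i\le2m}\ \sum_{l=0}^{k_m}c_{i,l}\prod_{q=1}^lY_{i,q}.
\end{equation}

\section{Proofs}

We first record some basic estimates and prove four lemmas. Lemma \ref{detect} locates the large innovations, and Lemma \ref{reduce} reduces the problem to estimating $\Theta$. Lemmas \ref{decouple} and \ref{moments} control the products in \eqref{Theta}.

By ({\bf A2}), $\E(1\wedge u^2\eps_1^2)\le C|u|^\alpha$. Let $\xi_j$ be independent and symmetric with $|\xi_j|\le|u_j\eps_j|$, where the $u_j$ are nonrandom. Jensen's inequality, conditionally on the $|\xi_j|$, gives
\begin{equation}\label{basic}
\E\Big[1\wedge\Big(\sum_j\xi_j\Big)^2\Big]\le\E\Big[1\wedge\sum_j\xi_j^2\Big]\le C\sum_j|u_j|^\alpha .
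\end{equation}
By scaling, each of $|\sum\xi_j|$ and $(\sum\xi_j^2)^{1/2}$ exceeds $x$ with probability at most $Cx^{-\alpha}\sum|u_j|^\alpha$. Also $1-\phi(\lambda)\le C|\lambda|^\alpha$. By ({\bf A1}), at least $c|\lambda|^{1/\beta}-1$ factors of $\phi(\lambda)=\prod_i\phi_\eps(a_i\lambda)$ have modulus at most $1/2$, so
\begin{equation}\label{decay}
|\phi(\lambda)|\le C\exp(-c|\lambda|^{1/\beta}).
\end{equation}

Let $\mathcal F_v=\sigma(\eps_j:j\le v)$ and $\mathcal P_v=\E[\,\cdot\,|\mathcal F_v]-\E[\,\cdot\,|\mathcal F_{v-1}]$. Let $V\subset\Z$ and $Z_i=\sum_{v\in V}a_{i-v}\eps_v$. If $|F|,|F'|\le1$, replacing $\eps_v$ by an independent copy shows that $\|\mathcal P_vF(Z_i)\|_2\le Ca_{i-v}^{\alpha/2}$. Since the projections are orthogonal and $1/2<p/2<1$, any two such functions satisfy
\begin{equation}\label{cov}
|\operatorname{Cov}(F_1(Z_i),F_2(Z_j))|\le C\sum_v(a_{i-v}a_{j-v})^{\alpha/2}\le C(1+|i-j|)^{1-p}.
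\end{equation}

\begin{lemma}\label{detect}
With high probability, $\mathcal S=\{1\le t\le n:|\eps_t|>U\}$, all the $\tau_q$ exist, $\eps_{\tau_q}\in[B,6B]$, and $|\overline S_q-\eps_{\tau_q}|\le2z_1$.
\end{lemma}

\begin{proof}
Fix $t$ and put $\xi_j=a_j\eps_{t-1-j}$. Then $X_{t-1}=\sum_j\xi_j$ and $X_t-\eps_t=\sum_j(a_{j+1}/a_j)\xi_j$, where the ratios are bounded. The probability that two of the $|\xi_j|$ exceed $z_0$ is at most $Cz_0^{-2\alpha}=Cn^{-4/3}$. In either sum, the terms with $|\xi_j|\le z_0$ are centered and have total variance at most $Cz_0^{2-\alpha}$. By Bernstein's inequality, their sum has modulus at most $z_0L^2$, except with probability $2e^{-cL^2}$. Outside these events, $|X_t-\eps_t|\le C(|X_{t-1}|+z_0L^2)$. Hence w.h.p.
\[
|X_t-\eps_t|\le z_1\quad\text{for all }t\in\mathcal T .
\]
Since $\eps_t$ is independent of $X_{t-1}$, the probability that some $t\in[1,n]\setminus\mathcal T$ has $|\eps_t|>U$ is at most $CU^{-\alpha}(1+nz_0^{-\alpha})\to0$. By ({\bf A2}), the probability that $\big||\eps_t|-U\big|\le z_1$ for some $t\in[1,n]$ is at most $Cnz_1U^{-1-\alpha}\to0$. Finally, except with probability $de^{-cNB^{-\alpha}}\le de^{-cL^2}$, every $I_q$ contains a $t$ with $\eps_t\in[3B,4B]$. As $z_1=o(U)$ and $U=o(B)$, these four facts imply the lemma.
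\end{proof}

\begin{lemma}\label{reduce}
There is $\epsilon_0>0$ with the following property. If $n^{1/p-\epsilon_0}\le m_*\le n^{1/p}$, then for any $\widehat\Theta$ the estimator \eqref{Qhat} satisfies, w.h.p.,
\[
|\widehat Q_n-Q|\le L^C\big(n^{-\gamma-c}+n^{-1/2}m_*^{1-p/2}+|\widehat\Theta-\Theta|\big).
\]
\end{lemma}

\begin{proof}
By Plancherel's theorem and \eqref{decay}, it is enough to bound $\int_{|\lambda|\le L^{2\beta}}|\widehat\phi-\phi|\,d\lambda$. Below $|\lambda|\le L^{2\beta}$, and powers of $|\lambda|$ are absorbed in $L^C$. Put
\[
\pi_n=\P(|\eps_1|>U)\asymp n^{\delta-1},\qquad
\psi(u)=\E\big[\cos u\eps_1\,\big|\,|\eps_1|\le U\big],\qquad
\phi^\flat(\lambda)=\prod_{j\ge0}\psi(a_j\lambda).
\]
Note that $0\le1-\psi(u)\le C|u|^\alpha$.

\medskip\noindent{\bf Step 1.} We compare $\widehat\phi^\flat$ with $\phi^\flat$. By Lemma \ref{detect}, we may define $D$ and $\widehat c$ using $\{1\le t\le n:|\eps_t|>U\}$ in place of $\mathcal S$. Then $\E(n-|D|)\le Cwn^\delta=o(n)$, so $|D|\ge n/2$ w.h.p.

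Let $\eps_v^\sharp=\eps_v1_{\{|\eps_v|>U\}}$ and $\mathcal H=\sigma(\eps^\sharp_v:v\in\Z)$. The set $D$ is $\mathcal H$-measurable. Given $\mathcal H$, the innovations with $\eps_v^\sharp=0$ are i.i.d.\ with characteristic function $\psi$. Hence, on $\{t\in D\}$,
\[
\big|\E[\cos\lambda X_t|\mathcal H]-\phi^\flat(\lambda)\big|
\le1-\cos\Big(\lambda\sum_{j\ge w}a_j\eps^\sharp_{t-j}\Big)+\sum_{j\ge w}(1-\psi(a_j\lambda)).
\]
By \eqref{basic}, the right side has mean at most $L^Cw^{1-p}\le n^{-\gamma-c}$.

Next, write $\sum_{t\in D}(\cos\lambda X_t-\E[\cos\lambda X_t|\mathcal H])=\sum_{v\le n}M_v$, where the $M_v$ are the martingale differences for the filtration $\mathcal H\vee\mathcal F_v$. If $|\eps_v|>U$, then $M_v=0$. Otherwise a time $t=v+j\in D$, $j\ge0$, contributes to $M_v$ the quantity
\[
\big(\cos(\lambda a_j\eps_v)-\psi(\lambda a_j)\big)\cos\lambda W_{t,j}-\sin(\lambda a_j\eps_v)\sin\lambda W_{t,j},
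\]
multiplied by a product of values of $\psi$. Here
\[
W_{t,j}=\sum_{i>j}a_i\eps_{t-i}+\sum_{w\le i<j}a_i\eps_{t-i}^\sharp
\]
is independent of $\eps_v$.

The sum over $t$ of the first terms has $L^2$ norm at most
\[
C\Big\|1_{\{|\eps_1|\le U\}}\sum_{t=1}^n1\wedge(\lambda a_{t-v}\eps_1)^2\Big\|_2 .
\]
Since $\sum_j1\wedge(a_jx)^2\le C|x|^{1/\beta}$, this is at most $L^CU^{1/\beta-\alpha/2}$. For $v\le-n$ it is also at most $L^Cn|v|^{-2\beta}U^{2-\alpha/2}$. By independence and \eqref{basic}, each second term has $L^2$ norm at most
\[
L^C(1+j)^{-p/2}\big((1+j)^{(1-p)/2}+w^{(1-p)/2}\big).
\]
Summing separately over $|v|\le n$ and $v<-n$ gives
\[
\frac1{n^2}\sum_v\E M_v^2\le L^C\big(n^{-1}U^{2/\beta-\alpha}+n^{1-4\beta}U^{4-\alpha}+n^{-1}+w^{2-2p}\big).
\]
The first term in the bracket equals $n^{-2\gamma-\delta(2/p-1)}$, and the second is at most $n^{2-2p}$. So the right side is at most $n^{-2\gamma-c}$. By Fubini's theorem and Markov's inequality, $\int_{|\lambda|\le L^{2\beta}}|\widehat\phi^\flat-\phi^\flat|\,d\lambda\le n^{-\gamma-c}$ w.h.p.

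\medskip\noindent{\bf Step 2.} We compare $\phi^\flat$ with $\phi$. Put $e_j=\psi(a_j\lambda)-\phi_\eps(a_j\lambda)$. Then $|e_j|\le2\pi_n$ and, by ({\bf A2}),
\begin{align*}
e_j&=\E\big[1-\cos(a_j\lambda\eps_1);\,|\eps_1|>U\big]-\pi_n(1-\psi(a_j\lambda))\\
&=(c_g+O(U^{-\eta}))H(a_j\lambda)+O(\pi_n|a_j\lambda|^\alpha).
\end{align*}
Since $0\le H(u)\le C(U^{-\alpha}\wedge|u|^\alpha)$, the sum $\Sigma(\lambda)=\sum_jH(a_j\lambda)$ is at most $L^Cn^{-\gamma(1-\delta)}$. Expand $\phi(\lambda)=\prod_j(\psi(a_j\lambda)-e_j)$ to first order in the $e_j$, and use $|\prod_{i\ne j}\psi(a_i\lambda)-\phi^\flat(\lambda)|\le C|a_j\lambda|^\alpha$. This gives
\[
\big|\phi-\phi^\flat(1-c_g\Sigma)\big|\le L^C(\Sigma^2+\pi_n+U^{-\eta}\Sigma)\le n^{-\gamma-c},
\]
by the choice of $\delta$. The number of exceedances of $U$ is binomial, so $|\widehat c-c_g|\le L(n^{-\delta/2}+U^{-\eta})$ w.h.p. As $\gamma<1/2$, this implies $|\widehat c-c_g|\,\Sigma\le n^{-\gamma-c}$.

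\medskip\noindent{\bf Step 3.} We compare $\Sigma$ with its estimate in \eqref{Qhat}. Since $|H(u)-\omega_\alpha|u|^\alpha|\le Cu^2U^{2-\alpha}$,
\[
\Big|\sum_{i>m_*}H(a_i\lambda)-\omega_\alpha|\lambda|^\alpha\Theta\Big|\le L^Cm_*^{1-2\beta}U^{2-\alpha}
\le L^Cn^{-\gamma+\epsilon_0(2\beta-1)-\delta(2-\alpha)/\alpha}.
\]
This is at most $n^{-\gamma-c}$ if $\epsilon_0$ is small.

For $1\le i\le m_*$, put $\zeta_{t,i}=X_{t+i}-a_iX_t$. This variable is independent of $\eps_t$, and $\E|\zeta_{t,i}|^{\alpha/2}\le C$ by \eqref{basic}. A change of variables shows that $|uH'(u)|\le C|u|^\alpha$. Therefore
\[
|H(\widehat a_i\lambda)-H(a_i\lambda)|\le L^Ci^{-p}\Big(1\wedge\frac{i^\beta|\zeta_{\tau_1,i}|}{B}\Big)\le L^Ci^{-p/2}B^{-\alpha/2}|\zeta_{\tau_1,i}|^{\alpha/2}.
\]
On the event of Lemma \ref{detect}, $|\zeta_{\tau_1,i}|^{\alpha/2}\le\sum_{t\in I_1}1_{\{\eps_t\ge B\}}|\zeta_{t,i}|^{\alpha/2}$, and the latter has mean at most $CL^2$. So w.h.p.\ the sum of these errors over $i\le m_*$ is at most $L^Cn^{-1/2}m_*^{1-p/2}$. Combining the three steps, and using $|\widehat\phi^\flat|\le1$, proves the lemma.
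\end{proof}

\begin{lemma}\label{decouple}
For $1\le q,q'\le l$, let $Z_q$ and $R_{q,q'}$ be random vectors in $\R^2$ with $|R_{q,q'}|_\infty\le\zeta$. Suppose that the $l$ families $(Z_{q'},R_{1,q'},\dots,R_{l,q'})$, $1\le q'\le l$, are independent. Let $F_q:\R^2\to\R$ and all its partial derivatives be bounded by $M\ge1$. Then
\[
\Big|\E\prod_qF_q\Big(Z_q+\sum_{q'}R_{q,q'}\Big)-\prod_q\E F_q(Z_q)\Big|\le\big(e^{2l^2\zeta M^2}-1\big)\prod_q\big(1\vee|\E F_q(Z_q)|\big).
\]
\end{lemma}

\begin{proof}
Expand the product in its absolutely convergent Taylor series in the $2l^2$ coordinates of the $R_{q,q'}$. The term of order $\nu$ is $1/\nu!$ times a sum of $(2l^2)^\nu$ expressions. Each is a product of $\nu$ coordinates and a derivative of order $\nu$ of $\prod_qF_q(Z_q)$. Its expectation factorizes over the $l$ families. At most $2\nu$ factors contain a coordinate or a derivative, and the other factors are of the form $\E F_q(Z_q)$. So the expectation has modulus at most $\zeta^\nu M^{2\nu}\prod_q(1\vee|\E F_q(Z_q)|)$. Now sum over $\nu\ge1$.
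\end{proof}

\begin{lemma}\label{moments}
There are $\epsilon_1,c>0$ and an event $\Omega$ of high probability with the following property. Suppose that
\[
n^{1/p-\epsilon_1}\le m\le n^{1/p+\epsilon_1},\qquad n^{-\epsilon_1}\le s\le L^{-1}(1\wedge Bm^{-\beta}),\qquad1\le l\le d,
\]
and let $\theta_i\in[-1,1]$ be nonrandom. Then the variables in \eqref{Y} satisfy
\[
\E\Big[1_\Omega\Big(\frac1m\sum_{m<i\le2m}\theta_i\Big(\prod_{q=1}^lY_{i,q}-y_i^l\Big)\Big)^2\Big]\le L^{3l}\Big(n^{-c}+\frac{1}{ms^{2l}}\Big).
\]
\end{lemma}

\begin{proof}
We take $\epsilon_1<\min(\gamma,1/4)$, so that $n^{1/4}\le m\le N/2$.

\medskip\noindent{\bf Step 1.} We define $\Omega$. Let $V_1=(-\infty,3N]$, $V_q=(3(q-1)N,3qN]$ for $q\ge2$, and $R_{t,q}=\sum_{v\in V_q}a_{t-v}\eps_v$. Let $\Omega$ be the event that the conclusions of Lemma \ref{detect} hold and that
\[
\sup_{|\lambda|\le1}|\phi_n(\lambda)-\phi(\lambda)|\le n^{-c_1},\qquad
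|R_{t,q}|\le n^{-c_1}\quad\text{for }q\le d,\ (3q+1)N<t\le n .
\]
We check that both bounds hold w.h.p.\ when $c_1$ is small.

By \eqref{cov}, $\E|\phi_n(\lambda)-\phi(\lambda)|^2\le Cn^{1-p}$ for $|\lambda|\le1$. We apply this on a grid of mesh $\Delta=n^{(1-p)/2}$. Between grid points, $\phi_n$ varies by at most $n^{-1}\sum_t2\wedge\Delta|X_t|$. This has mean at most $C\Delta^{\alpha/2}$, which also bounds the variation of $\phi$. The first bound follows.

For $t>(3q+1)N$ we have
\[
\sum_{v\in V_q}a_{t-v}^2\eps_v^2\le b_2^2\sum_{v\le3qN}((3q+1)N-v)^{-2\beta}\eps_v^2 .
\]
By \eqref{basic}, the right side is at most $n^{-4c_1}$ for all $q$, except with probability $Cdn^{2\alpha c_1}N^{1-p}\to0$. Hoeffding's inequality, conditionally on the $|\eps_v|$, then gives the second bound.

\medskip\noindent{\bf Step 2.} We remove the dependence on the selection of the $\tau_q$. On $\Omega$ we have $\lambda_q\le2/L$ and $\phi(\lambda_q)\ge1/2$. Replacing $\phi_n$ by $\phi$ multiplies $\prod_qY_{i,q}$ by a factor $1+O(Ln^{-c_1})$ that does not depend on $i$. Since $|y_i|\le b_2$, it suffices to prove the lemma after this replacement, with $(CL^2)^l$ in place of $L^{3l}$.

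We bound the square by summing over all possible values $t_q\in I_q$ of $\tau_q$, $q\le l$, with the indicator that $\eps_{t_q}\in[B,6B]$ for all $q\le l$. We also sum over the at most five points of $z_1\Z$ within $2z_1$ of each $\eps_{t_q}$. Then we condition on $\eps_{t_1},\dots,\eps_{t_l}$. The total weight of these sums is at most $(5N\P(\eps_1\ge B))^l\le(CL^2)^l$.

We may therefore fix nonrandom $t_q\in I_q$, $\eps_{t_q}=S_q\in[B,6B]$ and $\overline S_q$ with $|\overline S_q-S_q|\le2z_1$. All other innovations remain i.i.d.\ with density $g$. We must prove the bound $C^l(n^{-c}+m^{-1}s^{-2l})$, without $1_\Omega$, for the variables
\[
Y_{i,q}=F_{i,q}\Big(Z_{i,q}+\sum_{q'<q}\widetilde R_{t_q+i,q'}\Big).
\]
Here $\widetilde R$ is $R$ clipped to $[-n^{-c_1},n^{-c_1}]$, which changes nothing on $\Omega$, and
\[
F_{i,q}(z)=\frac{\sin(\lambda_q(a_iS_q+z))}{s\,\phi(\lambda_q)},\qquad
Z_{i,q}=\sum_{v\in V_q\setminus\{t_q\}}a_{t_q+i-v}\eps_v .
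\]

\noindent{\bf Step 3.} We bound the second moment. The sum $Z_{i,q}$ is symmetric and contains every lag below $N$ except $i$. So $\E\cos\lambda_qZ_{i,q}=\phi(\lambda_q)+O(m^{-p}+N^{1-p})$. Together with $S_q/\overline S_q=1+O(z_1/B)$ and \eqref{cov}, this gives
\[
\E F_{i,q}(Z_{i,q})=y_i+O(n^{-c}),\qquad
\E\big[F_{i,q}(Z_{i,q})F_{j,q}(Z_{j,q})\big]=y_iy_j+O(n^{-c}+e_{ij}),
\]
where $e_{ij}=s^{-2}(1+|i-j|)^{1-p}$.

The sets $V_q$ are disjoint, so Lemma \ref{decouple} applies to the functions $F_{i,q}(z)F_{j,q}(z')$, and also to the $F_{i,q}(z)$ alone. We take $M=4s^{-2}$ and $\zeta=n^{-c_1}$. If $\epsilon_1\le c_1/8$, then $2l^2\zeta M^2\le n^{-c}$. We obtain
\[
\Big|\E\Big[\Big(\prod_qY_{i,q}-y_i^l\Big)\Big(\prod_qY_{j,q}-y_j^l\Big)\Big]\Big|\le C^l\big(n^{-c}+e_{ij}+e_{ij}^l\big).
\]
Let $l_0=\lceil2/(p-1)\rceil$. If $l\ge l_0$, the average of $e_{ij}^l$ over $i,j\in(m,2m]$ is at most $Cs^{-2l}/m$. If $1\le l<l_0$, it is at most $Cs^{-2l_0}m^{1-p}$, which is at most $n^{-c}$ for small $\epsilon_1$. The latter bound also covers the term $e_{ij}$, and the lemma follows.
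\end{proof}

We can now prove the upper bounds.

\begin{proof}[Proof of Theorem \ref{upper}]
Our choice of $m_*$ gives $n^{-1/2}m_*^{1-p/2}\le r_n$. By Lemma \ref{reduce}, it suffices to show that w.h.p.\ $|\widehat\Theta-\Theta|\le L\overline r_n$, where
\[
\overline r_n=B^{(1-p)/\beta}e^{-\Lambda}=L^{C_1+3\gamma}r_n .
\]
The numbers $|\mathcal M|$, $|x_m|$ and $k_m$, for $m\in\mathcal M$, are at most $C_2\sqrt L$, with $C_2$ independent of $C_1$. In particular, Lemma \ref{moments} applies to every block. The definition of $k=k_m$ gives
\begin{equation}\label{mk}
m^{1-p}\le\rho^{k+1}\overline r_n .
\end{equation}

\noindent{\bf Step 1.} We bound the approximation error. The first $m=2^jm_*$ outside $\mathcal M$ has $m^{1-p}\le\overline r_n$. So the lags omitted from \eqref{Theta} contribute at most $C\overline r_n$.

We use Bernstein's theorem \cite[Theorem 8.1]{Tr}: if a function is analytic and bounded by $M$ in the open ellipse with foci $\pm1$ and sum of semi-axes $\rho'>1$, then its $j$-th Chebyshev coefficient has modulus at most $2M\rho'^{-j}$.

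The interval covered by $y_i$ has endpoints in $[c,C]$, and their ratio is $(b_2/b_1)(1+O(s^2))$. The open ellipse with these foci whose boundary passes through $0$ lies in a bounded part of the right half-plane. There $h$ is analytic and bounded. After rescaling, this ellipse has $\rho'=\rho(1+O(s^2))$. Since $ks^2\le1$, we get
\[
|P_i(y_i)-h(y_i)|\le C\rho^{-k},\qquad|c_{i,l}|\le C^{k+1}.
\]
By \eqref{mk}, replacing $h(y_i)$ by $P_i(y_i)$ costs at most $C\overline r_n$ per block.

\medskip\noindent{\bf Step 2.} We bound the stochastic error. By Lemma \ref{moments} and \eqref{mk}, its $L^2$ norm on $\Omega$, for one block, is at most
\begin{equation}\label{stoch}
\overline r_n\,C^{k+1}L^{3k/2}\big(n^{-c}+m^{-1}s^{-2k}\big)^{1/2}.
\end{equation}
Here $s^{-2k}=L^{2k}e^{2\beta kx}$ with $x=x_m\vee0$, and
\[
2\beta kx\le\frac{2\beta x(\Lambda-(p-1)x)}{\ln\rho}\le\frac{\beta\Lambda^2}{2(p-1)\ln\rho}=\frac{\Lambda^2}{p\kappa^2}\le\frac Lp-\frac{C_1}{p\kappa}\sqrt L\ln L .
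\]
Also $m\ge m_*\ge n^{1/p}e^{-C\sqrt L}$. Hence \eqref{stoch} is at most
\[
\overline r_nL^{C_3\sqrt L}\big(n^{-c}+L^{-C_1\sqrt L/(p\kappa)}\big)^{1/2},
\]
with $C_3$ independent of $C_1$. For $C_1=2p\kappa C_3+1$, this is at most $\overline r_n$. Summing over the blocks gives $\E[1_\Omega|\widehat\Theta-\Theta|]\le C\sqrt L\,\overline r_n$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
We use \eqref{Qhat} with different $m_*$ and $\widehat\Theta$. For a small $\epsilon>0$, take $m_*=\lceil n^{1/p-\epsilon}\rceil$ and $s=n^{-(1+\beta)\epsilon}$, and use the blocks $(m,2m]$ with $m=2^jm_*\le n^{1/p+\epsilon}$. Split each block into $\lceil n^{2\epsilon}\rceil$ intervals $J$ whose lengths differ by at most one.

Let $a_J$ be the average of $a_i$ over $J$. Let $\widehat a_J$ be the average of $m^{-\beta}Y_{i,1}$ over $J$, clipped to $[b_1(2m)^{-\beta},b_2m^{-\beta}]$. We have $y_i=m^\beta a_i+O(s^2)$. So Lemma \ref{moments}, with $l=1$ and $\theta_i=1_J(i)$, gives
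\[
m^\beta\|1_\Omega(\widehat a_J-a_J)\|_2\le Cn^{2\epsilon}L^{3/2}(n^{-c}+m^{-1}s^{-2})^{1/2}+Cs^2\le Cn^{-2\epsilon}
\]
when $\epsilon$ is small.

Put $\widehat\Theta=\sum_J|J|\,\widehat a_J^{\,\alpha}$, the sum running over all blocks. Within one block, $\sum_J|J|a_J^\alpha$ equals $\sum_ia_i^\alpha$ if $\alpha=1$. If $a$ is monotone, the two differ by at most $Cm^{1-p}n^{-2\epsilon}$, because the oscillations of $a_i^\alpha$ on the intervals $J$ add up to at most $Cm^{-p}$. Adding the omitted lags, we get
\[
\E[1_\Omega|\widehat\Theta-\Theta|]\le Cm_*^{1-p}n^{-2\epsilon}+Cn^{-\gamma-\epsilon(p-1)}\le Cn^{-\gamma-\epsilon(p-1)} .
\]
Since $n^{-1/2}m_*^{1-p/2}\le Cn^{-\gamma-\epsilon(1-p/2)}$, Lemma \ref{reduce} gives the result.
\end{proof}

Finally, we prove the lower bound.

\begin{proof}[Proof of Theorem \ref{lower}]
Put
\begin{gather*}
x=\frac{\kappa\sqrt L}{2(p-1)},\qquad k_1=\Big\lceil\frac{\kappa\sqrt L}{2\ln\rho}\Big\rceil,\qquad k_0=\Big\lceil\frac{4\alpha}{2-\alpha}\Big\rceil,\qquad k=k_0+k_1,\\
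m=\big\lceil n^{1/p}L^{(5+1/\eta)/\beta}e^x\big\rceil,\qquad s=L^{-2}e^{-\beta x},\qquad J=(m,2m].
\end{gather*}
Then $2m\le n$ and $\beta xk_1\ge L/(2p)$. Therefore
\begin{equation}\label{param}
\sqrt m\,(2sL)^{k_1}\le L^Ce^{x/2}(2/L)^{k_1}\to0,\qquad m^{1-p}\rho^{-k}\ge L^{-C}r_n .
\end{equation}
We use twice the following bound of Salem--Zygmund type \cite{SZ}. If $\xi_j$, $|j|\le n$, are independent and centered with $|\xi_j|\le v_j$ for constants $v_j$, then
\begin{equation}\label{SZ}
\P\Big(\sup_\omega\Big|\sum_j\xi_je^{\iota j\omega}\Big|>L\Big(\sum_jv_j^2\Big)^{1/2}\Big)\le e^{-cL^2}.
\end{equation}
It follows from Hoeffding's inequality on a grid of mesh $n^{-2}$.

\medskip\noindent{\bf Step 1.} We choose a base sequence. Let $b_0=(b_1+b_2)/2$ and $b'=(b_2-b_1)/2$. Put $\overline a_0=1$, $\overline a_1\in\{b_0,b_2\}$, and $\overline a_i=b_0i^{-\beta}$ for $i\ge2$. The generating function of this square summable sequence is
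\[
\overline A(z)=1+(\overline a_1-b_0)z+\frac{b_0}{\Gamma(\beta)}\int_0^\infty\frac{z\,t^{\beta-1}}{e^t-z}\,dt .
\]
It is continuous on $\{|z|\le1\}\setminus\{1\}$, and its imaginary part has the strict sign of $\operatorname{Im}z$. Choose $\overline a_1$ so that $\overline A(-1)\ne0$. On the unit circle $\operatorname{Re}\frac z{e^t-z}\ge-\frac1{e^t+1}$, so Fatou's lemma gives $\liminf_{z\to1}\operatorname{Re}\overline A(z)\ge1$. Hence there is $\theta>0$ such that
\begin{equation}\label{inv}
|\overline A(z)|\ge4\theta\qquad(|z|=1,\ z\ne1).
\end{equation}
For $u\in[-1,1]^J$, define $a=a(u)\in\mathcal A$ by $a_i=i^{-\beta}(b_0-b'u_i)$ for $i\in J$, and $a_i=\overline a_i$ otherwise.

\medskip\noindent{\bf Step 2.} We construct two priors that separate the values of $Q$. Let $\mu_\pm$ be the law of $\cos\vartheta$, where $\vartheta$ has density $(1\pm\cos((k+1)\vartheta))/\pi$ on $[0,\pi]$. These laws are centered and have the same moments up to order $k$. The priors on $u$ are $\mu_\pm^{\otimes J}$.

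With $b=(\sqrt{b_1}+\sqrt{b_2})^2/4$, we have $b_0-b'\cos\vartheta=b|1-e^{\iota\vartheta}/\rho|^2$. Write $(1-z)^\alpha=\sum_j\nu_jz^j$. Since $\alpha\ne1$, we have $|\nu_j|\asymp j^{-1-\alpha}$ and $\nu_{j+1}/\nu_j=(j-\alpha)/(j+1)$. By dominated convergence,
\[
\int(b_0-b'u)^\alpha\,(\mu_+-\mu_-)(du)=\frac{2b^\alpha}{\rho^{k+1}}\sum_{j\ge0}\frac{\nu_j\nu_{j+k+1}}{\rho^{2j}}
\sim\frac{2b^\alpha\nu_{k+1}}{\rho^{k+1}}(1-\rho^{-2})^\alpha .
\]
So the two prior means of $\Theta_J=\sum_{i\in J}a_i^\alpha$ differ by at least $c\Delta_n$, where $\Delta_n=m^{1-p}\rho^{-k}k^{-3}$. The prior standard deviations are $O(m^{1/2-p})=o(\Delta_n)$.

By ({\bf A2}), $|\phi_\eps(v)^2-e^{-2c_g\omega_\alpha|v|^\alpha}|\le C|v|^{\alpha+\eta'}$, where $\eta'=\eta\wedge\alpha$. By ({\bf A1}), $\prod_{i\notin J}\phi_\eps(\overline a_i\lambda)^2\le C(1+|\lambda|)^{-4}$. Plancherel's theorem now gives $Q=\Phi(\Theta_J)+O(m^{1-p-\beta\eta'})$, where
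\[
\Phi(y)=\frac1{2\pi}\int_\R e^{-2c_g\omega_\alpha|\lambda|^\alpha y}\prod_{i\notin J}\phi_\eps(\overline a_i\lambda)^2\,d\lambda .
\]
The product is at least $1/2$ in a fixed neighborhood of $0$, so $-\Phi'\in[c,C]$ on $[0,1]$. Thus there are numbers $Q_\pm$ with $|Q_+-Q_-|\ge c\Delta_n$ such that $(Q-Q_\pm)/\Delta_n\to0$ in probability under the respective priors.

Let $\P_\pm$ be the laws of $(X_1,\dots,X_n)$ averaged over the priors. Given $\widetilde Q_n$, consider the test that chooses whichever of $Q_\pm$ is closer to $\widetilde Q_n$. Its two error probabilities add up to at least $1-d_{TV}(\P_+,\P_-)$. Hence
\[
\sup_u\P\Big(|\widetilde Q_n-Q|>\tfrac13|Q_+-Q_-|\Big)\ge\frac{1-d_{TV}(\P_+,\P_-)}2-o(1).
\]
In view of \eqref{param}, it remains to show that $d_{TV}(\P_+,\P_-)\to0$.

\medskip\noindent{\bf Step 3.} We reduce the sample to two Gaussian observations. Let $\sigma=L^{-1/\eta}$ and $N_1=\lceil n^{1+2/(2\beta-1)}\rceil$. Write $\eps_j=\sqrt{A_j}\,G_j$ as in ({\bf A3}). Replacing $A_j$ by $A_j\vee\sigma^2$ for $-N_1<j\le n$ changes the law of the sample by at most $C_0(N_1+n)e^{-L^2}=o(1)$ in total variation. The modified innovations have the law of $\eps_j'+\sigma G_j'$, where $\eps_j'=\sqrt{(A_j-\sigma^2)_+}\,G_j$ and the $G'_j$ are new independent standard normal variables. Put $\eps_j'=\eps_j$ for $j\le-N_1$. The modified sample is then
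\[
\overline X+\mathbf Wu+\sigma\mathbf T_uG',
\]
where $\overline X_t=\sum_i\overline a_i\eps'_{t-i}$ and
\[
\mathbf W=(-b'i^{-\beta}\eps'_{t-i})_{1\le t\le n,\ i\in J},\qquad
\mathbf T_u=(a_{t-j}(u))_{1\le t\le n,\ -N_1<j\le n}.
\]

The operator norm of a section of a convolution matrix is at most the supremum of the modulus of its symbol. By \eqref{basic}, $\sum_{|j|\le n}\eps_j'^2\le n^{2/\alpha}L^2$ w.h.p. Applying \eqref{SZ} conditionally on the $|\eps_j'|$, we get w.h.p.
\begin{equation}\label{W}
\|\mathbf W\|\le b'm^{-\beta}n^{1/\alpha}L^2\le s\sigma\theta .
\end{equation}
Next let $y\in\R^n$. If all columns $j\in\Z$ were kept in $\mathbf T_0$, Parseval's identity and \eqref{inv} would give $\|\mathbf T_0^\top y\|\ge4\theta\|y\|$. The omitted columns have squared Hilbert--Schmidt norm at most $CnN_1^{1-2\beta}=o(1)$. Hence $\|\mathbf T_0^\top y\|\ge3\theta\|y\|$.

Call $u$ \emph{good} if $\|\mathbf T_u-\mathbf T_0\|\le\theta$. For good $u$,
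\begin{equation}\label{M}
\mathbf M_u:=\mathbf T_u\mathbf T_u^\top-\theta^2I\ \succeq\ \tfrac34\mathbf T_u\mathbf T_u^\top\ \succeq\ 3\theta^2I .
\end{equation}
Put $\mathbf M_u=I$ for the other $u$. Since $Lm^{1/2-\beta}\to0$, \eqref{SZ} shows that whenever the $u_i$ are independent and centered,
\begin{equation}\label{good}
\P(\|\mathbf T_u-\mathbf T_0\|>\theta/2)\le e^{-cL^2}.
\end{equation}

Now consider two observations that are independent given $u$:
\[
Y\sim N(su,I_m),\qquad Z\sim N(0,\mathbf M_u).
\]
Draw $\eps'$ independently of them. When \eqref{W} holds, draw also $\xi\sim N(0,\sigma^2\theta^2I-s^{-2}\mathbf W\mathbf W^\top)$ and output
\[
\overline X+s^{-1}\mathbf WY+\sigma Z+\xi .
\]
Otherwise output $0$. This randomization does not use $u$. For good $u$, given $\eps'$ satisfying \eqref{W}, the output is normal with mean $\overline X+\mathbf Wu$ and covariance $\sigma^2\mathbf T_u\mathbf T_u^\top$, exactly like the modified sample. So it suffices to show that the two prior mixtures of the law of $(Y,Z)$ are at total variation distance $o(1)$.

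\medskip\noindent{\bf Step 4.} We approximate the density of $Y$ by a polynomial in $u$. For complex $z$ with $|z|\le1/(2L)$, define
\[
\varphi_z(y)=\frac{e^{zy-y^2/2}\,1_{\{|y|\le L\}}}{\int_{-L}^Le^{zt-t^2/2}\,dt}.
\]
Since $\operatorname{Re}e^{zt}\ge1/2$ for $|t|\le L$, this is analytic in $z$, has integral $1$, and satisfies $|\varphi_z|\le4\varphi_0$. For real $z$ it is the $N(z,1)$ density conditioned on $[-L,L]$, and $\varphi_z\ge\varphi_0/e$.

For $v\in[-1,1]$, let $\chi_v$ be the Taylor polynomial of $z\mapsto\varphi_z$ of degree $k_1$, evaluated at $z=sv$. Then $\int\chi_v=1$, and Cauchy's estimates give $|\chi_v-\varphi_{sv}|\le8(2sL)^{k_1+1}\varphi_0$. So $\chi_v$ is a probability density, and its squared Hellinger distance from $\varphi_{sv}$ is at most $C(2sL)^{2k_1}$. Squared Hellinger distance is subadditive over products. Hence, uniformly in $u$, the law of $Y$ is within total variation distance
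\[
C\sqrt m\,(2sL)^{k_1}+Cme^{-L^2/4}
\]
of the law with density $\prod_{i\in J}\chi_{u_i}(y_i)$. This distance tends to $0$ by \eqref{param}.

\medskip\noindent{\bf Step 5.} We approximate the density $\Pi_u$ of $Z$ by a polynomial in one coordinate. Fix $i\in J$, and fix $u$ with $u_i=0$ and $\|\mathbf T_u-\mathbf T_0\|\le\theta/2$. Let $u(h)$ be $u$ with its $i$-th coordinate changed to $h$. Then $\mathbf T_{u(h)}=\mathbf T_u+h\mathbf S$, where $\|\mathbf S\|\le b'm^{-\beta}\le Cn^{-1/\alpha}$. In particular, $u(h)$ is good for $h\in[-1,1]$.

After the change of variables $\mathbf M_u^{-1/2}$, the covariance $\mathbf M_{u(h)}$ becomes $I+\mathbf D$, where
\[
\mathbf D=\mathbf M_u^{-1/2}\big(h(\mathbf T_u\mathbf S^\top+\mathbf S\mathbf T_u^\top)+h^2\mathbf S\mathbf S^\top\big)\mathbf M_u^{-1/2}.
\]
By \eqref{M}, $\|\mathbf M_u^{-1/2}\mathbf T_u\|\le2$ and $\|\mathbf M_u^{-1/2}\|\le1/\theta$. So $\|\mathbf D\|\le n^{-1/2}$ for all complex $h$ with $|h|\le cn^{1/\alpha-1/2}$. The normal density continues analytically to this disc, and its $L^1$ norm there is
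\[
|\det(I+\mathbf D)|^{-1/2}\,\det\big(\operatorname{Re}[(I+\mathbf D)^{-1}]\big)^{-1/2},
\]
with the real part taken entrywise. This is bounded by a constant, because
\begin{align*}
\ln|\det(I+\mathbf D)|&=\operatorname{Re}\operatorname{tr}\mathbf D+O(n\|\mathbf D\|^2),\\
\ln\det\big(\operatorname{Re}[(I+\mathbf D)^{-1}]\big)&=-\operatorname{Re}\operatorname{tr}\mathbf D+O(n\|\mathbf D\|^2).
\end{align*}
Since $k_0(1/\alpha-1/2)\ge2$, Cauchy's estimates show that for $h\in[-1,1]$ the density $\Pi_{u(h)}$ is within $Cn^{-2}$ in $L^1$ of its Taylor polynomial of degree $k_0$ in $h$.

\medskip\noindent{\bf Step 6.} We compare the two mixtures of $\Pi_u(z)\prod_{i\in J}\chi_{u_i}(y_i)$ by Lindeberg's replacement method. That is, we change the law of one coordinate $u_i$ at a time from $\mu_+$ to $\mu_-$. By \eqref{good}, the other coordinates satisfy the condition of Step 5 except with probability $e^{-cL^2}$. When they do, $\Pi_u(z)\chi_{u_i}(y_i)$ is within $Cn^{-2}$ in $L^1$ of a polynomial in $u_i$ of degree at most $k_0+k_1=k$. Such a polynomial has the same integral under $\mu_+$ and $\mu_-$.

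The $m$ replacements therefore change the mixture by at most $Cm(n^{-2}+e^{-cL^2})=o(1)$ in $L^1$. Together with Steps 3 and 4, this shows that $d_{TV}(\P_+,\P_-)\to0$, and Theorem \ref{lower} is proved.
\end{proof}

\end{document}
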